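# Nonparametric Regression in Hierarchical Interaction Models by Compositions of Univariate Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kohler and Krzyżak estimate a $(p,C)$-smooth hierarchical interaction model of order $d^*$ by composing $d^*$-variate splines with equidistant knots and Lipschitz constants at most $\log n$. We ask how far the number of variables of these splines can be lowered if the number of splines does not depend on $n$. For bounded covariates, sub-Gaussian responses and $p>d^*$, one variable suffices: for every $\epsilon>0$, a fixed number of univariate splines achieves the rate $n^{-2p/(2p+d^*)+\epsilon}$. For $p<d^*$, the worst-case rate of such compositions is at best logarithmic. The upper bound rests on a stable version of Kolmogorov's superposition theorem. For every $s<q/d$, each $(q,C)$-smooth function on a $d$-dimensional cube has an exact representation with $s$-smooth outer functions. The inner functions are fixed and are Lipschitz continuous up to an arbitrarily small power of a logarithm, and an error $\delta$ in their nonlinear parts changes the value only by $O(\delta^s)$.**

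***Index Terms*— Curse of dimensionality, interaction models, Kolmogorov superposition, nonparametric regression, rate of convergence, splines.**

## I. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. The task in nonparametric regression is to recover $m(x)=\mathbf E\{Y|X=x\}$ from the sample, and an estimate $m_n$ is judged by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
For $(p,C)$-smooth $m$ the minimax rate is $n^{-2p/(2p+d)}$ (Stone [22]), which is slow for large $d$.

Faster rates are possible if $m$ is built from functions of few variables. Horowitz and Mammen [7] obtained $n^{-2p/(2p+1)}$ for nested sums of smooth univariate functions. Kohler and Krzyżak [8] introduced the larger class of hierarchical interaction models, whose building blocks have $d^*$ variables. Their Theorem 1 replaces each block by a $d^*$-variate tensor product spline with equidistant knots, with supremum norm and Lipschitz constant at most $\log n$. The resulting least squares estimate attains the optimal rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor. Bauer and Kohler [1], Schmidt-Hieber [19], and Kohler and Langer [9] proved such rates for neural networks whose number of units grows with $n$.

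We ask whether the splines in [8] really need $d^*$ variables. Compositions of univariate splines are now known as Kolmogorov–Arnold networks. The bounds for networks of fixed size in Liu *et al.* [15] and in Liu, Chatzi and Lai [14] assume that the target is already a composition of smooth univariate functions. Kolmogorov's representation [10]
$$f(x)=\sum_{k=1}^N g_k\Big(\sum_{j=1}^d u_{k,j}(x^{(j)})\Big) \tag{1}$$
holds for every continuous $f$ on a cube, but it does not supply this smoothness (cf. Girosi and Poggio [5]).

The following is known about regularity in (1). The inner functions $u_{k,j}$ can be fixed and Lipschitz continuous, with outer functions $g_k$ that are merely continuous (Fridman [4]). For $d\ge2$, fixed continuously differentiable inner functions do not even represent all analytic functions (Vitushkin and Henkin [23]). Lai and Shen [13] study the functions that have a Lipschitz continuous outer function and leave their characterization open. Smooth approximate versions of (1) are given by Kůrková [12] and Song *et al.* [21], with a number of terms that grows with the accuracy. The result closest to ours is due to Schmidt-Hieber [20]. For smoothness $q\le1$ he obtains an outer function with Hölder exponent $q\log2/(d\log3)$ on the Cantor set. His inner function is discontinuous, and he shows that his construction does not transfer higher smoothness.

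We construct a representation (1) that has three properties at once, for every $q>0$ and $s<q/d$. The outer functions have smoothness $s$ whenever $f$ has smoothness $q$. The inner functions are fixed and almost Lipschitz continuous. Errors in the nonlinear parts of the inner functions enter only with the power $s$. The number $N$ of terms is much larger than Kolmogorov's $2d+1$.

All three properties are used in the statistical application. The first and the third allow us to discretize the outer and the inner functions on one equidistant grid, and the second keeps the inner Lipschitz constants below $\log n$. As a result, for $p>d^*$ and under the distributional assumptions of [8], a fixed number of univariate splines comes arbitrarily close to the optimal exponent for models of any level. We also prove two lower bounds. For $p<d^*$ no polynomial rate is possible in the worst case, and for $d^*\ge2$ the size of our estimate has to grow with $s$. The case $p=d^*$ remains open.

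The construction borrows several ideas: the interleaving of digits, as in [20]; the lookup of Taylor coefficients from a scalar index, as in Lu *et al.* [16]; successive corrugations of a curve, as in Nash [17]; and smooth functions whose derivatives vanish along a rough curve, as in Whitney [24]. The lower bounds adapt Vitushkin's entropy comparison (see [11], [23]) and the counting of derivatives of Hilbert and Ostrowski [18].

### A. Notation

The components of $x$ are $x^{(1)},\dots,x^{(d)}$, and $\|\cdot\|$ is the $\ell_1$ norm. By $|D^kF|$ we denote the largest absolute value of a partial derivative of $F$ of order $k$. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le c\,b$ for a constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Section II recalls the models and states the superposition theorem. Section III contains the results on spline estimates. The proofs are given in Section IV.

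## II. Hierarchical Interaction Models and Superpositions

We use the following notions from [8].

*Definition 1:* Let $p>0$ and $k=\lceil p\rceil-1$. A function on $\mathbb R^d$ is **$(p,C)$-smooth** if its partial derivatives of order $k$ are Hölder continuous with exponent $p-k$ and constant $C$.

*Definition 2:* A **generalized hierarchical interaction model of order $d^*$ and level $0$** is a function $f(a_1^Tx,\dots,a_{d^*}^Tx)$ with $a_j\in\mathbb R^d$. A model of **level $l+1$** is a finite sum
$$\sum_k f_k\big(m_{1,k}(x),\dots,m_{d^*,k}(x)\big)$$
in which the $m_{j,k}$ are models of level $l$. We call the functions $f,f_k:\mathbb R^{d^*}\to\mathbb R$ the *modules*. The model is $(p,C)$-smooth if all of its modules are.

Our first result rewrites a single module in terms of univariate functions.

*Theorem 1:* Let $d\in\mathbb N$, $q>0$, $0<s<q/d$ and $\zeta>0$, and let $I$ be a compact interval. There exist $J,N\in\mathbb N$ depending only on $d,q,s,\zeta$, vectors $a_1,\dots,a_N\in\mathbb R^{d+dJ}$, and a function $u:I\to\mathbb R^J$ with
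$$\|u(x)-u(x')\|\lesssim|x-x'|\Big(\log\frac1{|x-x'|}\Big)^{\zeta}\qquad(0<|x-x'|\le1/2), \tag{2}$$
such that the following holds. For every $(q,C)$-smooth $f:\mathbb R^d\to\mathbb R$ there are $C'>0$ and $(s,C')$-smooth functions $g_1,\dots,g_N:\mathbb R\to\mathbb R$ satisfying
$$\Big|f(x)-\sum_{k=1}^Ng_k\big(a_k^T(x,z)\big)\Big|\le C'\,\big\|z-\big(u(x^{(1)}),\dots,u(x^{(d)})\big)\big\|^s \tag{3}$$
for all $x\in I^d$ and $z\in\mathbb R^{dJ}$. In particular, (1) holds on $I^d$ with inner functions that satisfy (2) and do not depend on $f$.

*Remark 1:* The theorem is false for $s>q/d$, by Vitushkin's comparison of the metric entropies $\delta^{-1/s}$ and $\delta^{-d/q}$. For $d\ge2$ it is also false if $u$ is required to be continuously differentiable [23]. We do not settle whether $\zeta=0$ is possible.

*Remark 2:* For $q>d$ we may take $s=1$. On a bounded set, every $(q,C)$-smooth function is then a model of order one and level two whose outer modules are Lipschitz continuous and whose innermost modules are Hölder continuous of any given order below one. This is the structural assumption of the neural network result [8, Th. 2], which thus follows from smoothness alone.

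## III. Estimates Based on Univariate Splines

Let $K,M\in\mathbb N$ and $h=(\log n)/K$. Let $B_k$ be the B-spline of degree $M$ with knots $kh,\dots,(k+M+1)h$. Denote by $\mathcal S_n$ the set of all $\sum_{k\in\mathbb Z}a_kB_k$ with
$$|a_k|\le\log n,\qquad|a_k-a_{k-1}|\le h\log n,$$
where $a_k=0$ unless the support of $B_k$ meets $(-\log n,\log n)$. This is the univariate case of the space in [8, Th. 1]. The supremum norms and Lipschitz constants of its members are at most $\log n$.

For a width $w$ and a depth $L$, set $y_0=x\in\mathbb R^d$ and
$$y_t^{(i)}=\sum_jS_{t,i,j}\big(y_{t-1}^{(j)}\big)\qquad(t=1,\dots,L),$$
where $y_1,\dots,y_{L-1}\in\mathbb R^w$, $y_L\in\mathbb R$ and $S_{t,i,j}\in\mathcal S_n$. Let $\mathcal H_n$ be the set of all functions $x\mapsto y_L$ obtained in this way, and define
$$m_n=\arg\min_{F\in\mathcal H_n}\frac1n\sum_{i=1}^n|Y_i-F(X_i)|^2. \tag{4}$$
This definition uses no information on which variables enter which module.

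*Theorem 2:* Let $p>d^*$, $1\le s<p/d^*$, $l\in\mathbb N_0$ and $K_{\max}\in\mathbb N$. There is a $w_0$, depending only on these numbers and $d^*$, with the following property. Suppose that $X$ has bounded support and that $\mathbf E\exp(c_1Y^2)<\infty$ for some $c_1>0$. Suppose that $m$ is a $(p,C)$-smooth generalized hierarchical interaction model of order $d^*$ and level $l$ with at most $K_{\max}$ terms in each sum. Define $m_n$ by (4) with fixed $w\ge w_0$ and $M\ge s$, and with
$$L=2l+3,\qquad K=\lceil n^{1/(2s+1)}\rceil.$$
Then there is a constant $c_2$ such that for all sufficiently large $n$
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c_2(\log n)^{3s}\,n^{-2s/(2s+1)}.$$

As $s\uparrow p/d^*$, the exponent tends to the minimax exponent $2p/(2p+d^*)$. The next theorem shows that the restrictions on $p$ and $w$ are needed.

*Theorem 3:* Let $2\le d^*\le d$ and fix $w,L,M$. For $m:\mathbb R^d\to\mathbb R$ put
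$$\mathcal E_n(m)=\inf_{F\in\mathcal H_n}\int_{[0,1]^d}|F(x)-m(x)|^2dx.$$
The following bounds hold for all $n\ge3$ and $K\in\mathbb N$, with constants $c_3,c_4>0$ that do not depend on $n$ or $K$.

**a)** Let $0<p<d^*$, and let $\mathcal F$ be the set of $(p,1)$-smooth functions of $x^{(1)},\dots,x^{(d^*)}$ that are bounded by one. Then
$$\sup_{m\in\mathcal F}\mathcal E_n(m)\ge c_3(\log n)^{-2(L+1)p/(d^*-p)}.$$

**b)** Let $T$ be the number of splines $S_{t,i,j}$, and let $k$ satisfy $\binom{k+d^*}{d^*}>T(k+1)$. Then there is a polynomial $m$ of degree at most $k$ in $x^{(1)},\dots,x^{(d^*)}$, independent of $n$, $K$ and $M$, such that
$$\mathcal E_n(m)\ge c_4\big(K(\log n)^{L-1}\big)^{-2k}.$$

*Remark 3:* For $X$ uniform on $[0,1]^d$, these are lower bounds on the $L_2$ error of every estimate with values in $\mathcal H_n$. By b), Theorem 2 can hold only if $T(k+1)\ge\binom{k+d^*}{d^*}$ for $k=\lceil s\rceil-1$. This forces $T\ge s^{d^*-1}/d^*!$, whatever the degree of the splines.

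## IV. Proofs

### A. A Result on Ridge Sums Along Curves

In this subsection and the next, $I=[0,1/4]$. A *curve* is a map $\gamma=(\gamma_0,\dots,\gamma_J):I\to\mathbb R^{1+J}$ with $\gamma_0(x)=x$. We associate with it the map
$$\Gamma(x)=\big(\gamma(x^{(1)}),\dots,\gamma(x^{(d)})\big)\in\mathcal U:=(\mathbb R^{1+J})^d .$$
Given a finite set $\mathcal A\subset\mathcal U$ of integer vectors, a *ridge sum* is a function $G(U)=\sum_{a\in\mathcal A}g_a(a^TU)$ with $g_a\in C^\infty(\mathbb R)$.

The following lemma says that, after a small corrugation of the curve, ridge sums with fixed directions can match all derivatives up to order $r$ of a given function along $\Gamma$.

*Lemma 1:* Let $0<\eta<1/2$, $r\in\mathbb N$ and $\vartheta=\eta+(1+2\eta)(d+\eta)$. There are $J$, $\mathcal A$ and $c\ge1$, depending only on $d,\eta,r$, such that the following holds for all sufficiently large $\Lambda$.

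Let $\gamma$ be a $V$-Lipschitz curve, where $1\le V\le\Lambda^\eta$. Then there is a $22V$-Lipschitz curve $\gamma^+$ with $\|\Gamma^+-\Gamma\|\le c\Lambda^{-\eta}$ and with this property. Suppose $H\in C^\infty(\mathcal U)$ satisfies $|D^kH|\le\Lambda^k$ for $0\le k\le r+1$ at all points within distance $2c\Lambda^{-\eta}$ of $\Gamma(I^d)$. Then some ridge sum $G$ satisfies
$$|g_a^{(k)}|\le c\Lambda^{\vartheta k}\quad\text{on }\mathbb R\qquad(0\le k\le r+1), \tag{5}$$
$$|D^k(H-G)|\le c\Lambda^{\vartheta k-\eta(r+1)}\quad\text{on }\Gamma^+(I^d)\qquad(0\le k\le r). \tag{6}$$

*Proof:* Implied constants depend only on $d,\eta,r$. We shall use a bounded number of linear forms, all with bounded integer coefficients, so $\mathcal A$ can be the set of all integer vectors in a fixed ball. A function is called *flat* at a point if its derivatives of orders $0,\dots,r$ vanish there.

Choose $\nu\in\mathbb N$ so large that $\mu:=(\nu+2)(d\nu+r)\le(d+\eta)\nu^2$, and put $\mu'=\mu+r+1$. Set
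$$\lambda=\Lambda^{-\eta},\qquad b=4\big\lceil\Lambda^{(1+2\eta)/\nu^2}\big\rceil,\qquad\rho=b^{-\nu^2}.$$
Define scales
$$\varepsilon_k=\lambda b^{-k}\quad(0\le k\le\mu),\qquad\varepsilon_k=\varepsilon_\mu b_0^{\mu-k}\quad(\mu<k\le\mu'),\qquad\kappa=\varepsilon_{\mu'}.$$
Here $b_0\ge4$ is an integer constant that will be fixed in Step 3. The implied constants in Steps 1 and 2 do not depend on it. Once it is fixed, we have
$$V\rho\lesssim\Lambda^{-1-\eta},\qquad4\kappa\le\varepsilon_\mu\le\lambda\rho,\qquad\kappa^{-1}\lesssim\Lambda^\vartheta. \tag{7}$$
All congruences below are modulo $\lambda$.

*Step 1: The new curve.* Let $T_k(y)=\operatorname{dist}(y,\varepsilon_k\mathbb Z)$. For $\sigma=\pm1$ let $\delta^\sigma=\operatorname{dist}(y-\sigma T_k(y),\varepsilon_k\mathbb Z)$. At least one of $\delta^+,\delta^-$ is zero. Let $\omega_k^\sigma(y)$ be the number $\frac12+(\delta^{-\sigma}-\delta^\sigma)/(2\kappa)$, truncated to $[0,1]$. Then $\omega_k^++\omega_k^-=1$, the function $\kappa\omega_k^\sigma$ is $2$-Lipschitz, and
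$$\omega_k^\sigma(y)>0\quad\Longrightarrow\quad\operatorname{dist}\big(y-\sigma T_k(y),\varepsilon_k\mathbb Z\big)<\kappa. \tag{8}$$

We use $\mu+4$ functions of $x\in I$, called *sources*. They are $x$ itself, two copies of a function $\theta$ defined below, and $\pi_h(x)=\lambda b^{-h}x$ for $0\le h\le\mu$. The coordinates $1,\dots,J$ are assigned as follows.

- For each source $\pi$ and each $k\in\{0,\dots,\mu'\}$ there are one *fold coordinate*, denoted by $(\pi,k)$, and two *sign switches*.
- For each of $h_0$ binary positions and each value $0$ or $1$ there are three *move switches*.

Thus $J=3(\mu+4)(\mu'+1)+6h_0$, and we choose $h_0$ so that $2^{h_0}>J$. For $1\le i\le J$, let $C_i$ be the set of move switches other than $i$ whose value agrees with the binary expansion of $i$ at their position. Looking at a position where two expansions differ, we see that
$$C_i\not\subseteq C_{i'}\cup\{i'\}\qquad(i\ne i'). \tag{9}$$

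Divide $I$ into equal intervals of length between $J\lambda/(2V)$ and $J\lambda/V$. At their endpoints, round $(\gamma_1,\dots,\gamma_J)$ down to $\lambda\mathbb Z^J$. Consecutive rounded points have distance at most $2J\lambda$, so they are joined by $2J$ steps of the form $0$ or $\pm\lambda\mathbf e_i$. Divide each interval into $2J$ equal *cells*, one for each step, and label each cell by the index $i$ of its step (arbitrarily for a zero step). The cells have length $\ell\ge\lambda/(4V)$.

Let $\beta:I\to\mathbb R^J$ be the path through the rounded points that performs each step at constant speed during the middle fifth of its cell and is otherwise at rest. It is $20V$-Lipschitz. Put $\theta=\beta_1+\dots+\beta_J$.

Define $p_1,\dots,p_J:I\to[0,\lambda]$ as follows.

- For $v=(\pi,k)$, let $p_v=T_k(\pi)$.
- For the two sign switches of $(\pi,k)$, let $p_v=\kappa\omega_k^+(\pi)$.
- For a move switch $v$, consider a cell with label $i$. If $v\in C_i$, let $p_v=\kappa$ on this cell. Otherwise let $p_v$ be $\kappa$ on the two outer fifths, $0$ on the middle fifth, and linear in between.

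Each $p_v$ is $40V$-Lipschitz. With $Z=40J$, set
$$\gamma^+(x)=\big(x,\ \beta_1(x)+p_1(x)/Z,\ \dots,\ \beta_J(x)+p_J(x)/Z\big).$$
This curve is $22V$-Lipschitz, and $\|\Gamma^+-\Gamma\|\lesssim\lambda$.

*Step 2: Linear forms along the curve.* A *type* is a pair $(i,\sigma)$ consisting of a label $i$ and a family of signs $\sigma=(\sigma_{\pi,k})$. It is *open* at $x\in I$ if
$$\beta(x)\in\lambda\mathbb Z^J+\mathbb R\mathbf e_i\qquad\text{and}\qquad\omega_k^{\sigma_{\pi,k}}(\pi(x))>0\ \text{ for all }\pi,k.$$
To each type we attach three families of forms in $U\in\mathbb R^{1+J}$.

The *switch forms* are affine. They comprise $ZU_v$ for $v\in C_i$, and one further form for each $(\pi,k)$. For the latter, let $v$ be the first sign switch of $(\pi,k)$ that differs from $i$, and take $ZU_v$ if $\sigma_{\pi,k}=1$ and $\kappa-ZU_v$ otherwise. At $U=\gamma^+(x)$ they have two properties:

- **(S1)** If the type is open at $x$, all switch forms take values in $\lambda\mathbb Z+[0,\kappa]$.
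- **(S2)** If it is not open at $x$, some switch form takes a value in $\lambda\mathbb Z$.

Indeed, suppose $\beta(x)\in\lambda\mathbb Z^J+\mathbb R\mathbf e_i$. Then $ZU_v\equiv p_v(x)$ for $v\ne i$, and the form belonging to $(\pi,k)$ is congruent to $\kappa\omega_k^{\sigma_{\pi,k}}(\pi(x))$. Both claims follow in this case. Otherwise $x$ lies in the middle fifth of a cell with label $i'\ne i$. By (9) there is then a $v\in C_i$ with $p_v(x)=0$ and $\beta_v(x)\in\lambda\mathbb Z$.

Next choose a copy of $\theta$ whose fold coordinate $\tau=(\theta,0)$ differs from $i$, and put
$$\tilde U_v=ZU_v\quad(v\ne i),\qquad\tilde U_i=Z(U_i-\sigma_\tau ZU_\tau).$$
For the rest of this step let the type be open at $x$ and let $U=\gamma^+(x)$. Since $\beta_i(x)\equiv\theta(x)$, (8) gives
$$\tilde U_v\equiv p_v(x)+O(\kappa)\qquad(1\le v\le J).$$

The *digit forms of level $k$*, for $0\le k<\mu'$, are
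$$\sigma_{\pi,k}\tilde U_{\pi,k}-\sigma_{\pi,k+1}\tilde U_{\pi,k+1}.$$
By (8), each is congruent to
$$y+O(\kappa)\quad\text{for some }y\in\varepsilon_{k+1}\mathbb Z\text{ with }|y|\lesssim\varepsilon_k. \tag{10}$$
The remaining digit forms have no level. They are $U_0-\sigma_{x,0}\tilde U_{x,0}$, the forms $\tilde U_{\pi,\mu'}$, and $\tilde U_v$ for all switches $v$. Each is congruent to $O(\kappa)$. The digit forms together are a basis of the linear forms on $\mathbb R^{1+J}$, and this basis does not depend on $\Lambda$.

Finally, for $0\le k\le\nu^2$ let $R_k$ be the point of $\varepsilon_k\mathbb Z$ within distance $\kappa$ of $\lambda x-\sigma_{\pi_0,k}T_k(\lambda x)$. Then $R_0=0$. We call $\xi=R_{\nu^2}/\lambda\in\rho\mathbb Z$ the *address* of $x$. It satisfies $|\xi-x|<\rho$, and it lies in $I$ because $1/4\in\rho\mathbb Z$. The address is determined by the *blocks*
$$\Delta_j=R_{(j+1)\nu}-R_{j\nu}\in\varepsilon_{(j+1)\nu}\mathbb Z,\qquad|\Delta_j|\lesssim\varepsilon_{j\nu}\qquad(0\le j<\nu).$$
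We have $T_{k+h}(\pi_h(x))=b^{-h}T_k(\lambda x)$ whenever $k+h\le\mu$. Hence for $0\le h\le\mu-(j+1)\nu$ the *address form*
$$\sigma_{\pi_0,j\nu}\,\tilde U_{\pi_h,\,j\nu+h}-\sigma_{\pi_0,(j+1)\nu}\,\tilde U_{\pi_h,\,(j+1)\nu+h} \tag{11}$$
is congruent to $b^{-h}\Delta_j+O(\kappa)$.

*Step 3: Storing a table in a ridge sum.* Fix one type for each of the $d$ variables. Call $x\in I^d$ *open* if each type is open at its coordinate, and let $\xi=\xi(x)\in I^d$ be the vector of addresses. We regard the forms of all $d$ types as forms on $\mathcal U$. For an open $x$ and a switch form $v$, write $\bar v(U)=(v(U)-\lambda n_v)/\kappa$, where the integer $n_v$ is chosen so that $\bar v(\Gamma^+(x))\in[0,1]$.

Let $\psi$ be the primitive of $t^r(1-t)^r$, normalized so that $\psi(0)=0$ and $\psi(1)=1$. It is divisible by $t^{r+1}$ and satisfies $\psi(t)+\psi(1-t)=1$.

*Claim.* For each address $\xi$ let $P_\xi$ be a polynomial on $\mathcal U$ of degree at most $r$ with coefficients $O(1)$. Then there is a ridge sum, with $|g_a^{(k)}|\lesssim\kappa^{-k}$ for $k\le r+1$, that is flat at $\Gamma^+(x)$ if $x$ is not open and equals
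$$P_\xi\big(\Lambda(U-\Gamma^+(\xi))\big)\prod_v\psi(\bar v(U)) \tag{12}$$
in a neighborhood of $\Gamma^+(x)$ if $x$ is open. The product runs over all switch forms.

Expand $P_\xi$ in the digit forms, apply the polarization identity, and multiply out the product. By linearity, it suffices to produce
$$c_\xi\,\big(\Lambda\,y(U-\Gamma^+(\xi))\big)^e\prod_v\bar v(U)^{k_v} \tag{13}$$
in place of (12). Here $|c_\xi|\le1$, $0\le e\le r$, $r+1\le k_v\le2r+1$, and $y$ is a sum of at most $r$ digit forms.

The idea is to write the address into digit positions that $y$ does not occupy. Divide the levels $0,\dots,\mu-1$ into $d\nu+r$ *slots*, where slot $t\ge0$ consists of the $\nu+2$ levels starting at $t(\nu+2)$. At least $d\nu$ slots contain no level of a digit form in $y$. Assign the $d\nu$ blocks of the $d$ variables to such slots, in order of increasing $j$. A block with index $j$ then receives a slot $t\ge j$, so (11) is available with $h=t(\nu+2)+1-j\nu$. The shifted block satisfies
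$$b^{-h}\Delta_j\in b\,\varepsilon_{(t+1)(\nu+2)}\mathbb Z,\qquad|b^{-h}\Delta_j|\lesssim\varepsilon_{t(\nu+2)}/b. \tag{14}$$
Let $z$ be the sum of these $d\nu$ address forms, and put $W_\alpha=z+\alpha y$ for $\alpha=0,\dots,e$.

Some $k^*\in\{\mu,\dots,\mu+r\}$ is not the level of any digit form in $y$. Put $\varepsilon^*=\varepsilon_{k^*}$. By (10) and (14), for open $x$ every contribution to $W_\alpha(\Gamma^+(x))$ is either a multiple of $\varepsilon^*$ or $O(\varepsilon^*/b_0)$. Hence
$$W_\alpha(\Gamma^+(x))=t_\alpha(x)+O(\varepsilon^*/b_0)\quad\text{with }t_\alpha(x)\in\varepsilon^*\mathbb Z, \tag{15}$$
with a constant independent of $b_0$. Let $\bar r=r+(2r+1)dJ$, so that $e+\sum_vk_v\le\bar r$. We fix $b_0$ so large that the error in (15), increased by $\bar rdJ\kappa$, is less than $\varepsilon^*/4$. From now on $\varepsilon^*\asymp\kappa$.

We next show that for open $x,x'$,
$$t_\alpha(x)\equiv t_\alpha(x')\quad\Longrightarrow\quad\xi(x)=\xi(x')\ \text{ and }\ t_\alpha(x)=t_\alpha(x'). \tag{16}$$
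Let $\Delta$ be the difference of the shifted blocks of $x$ and $x'$ in a slot $t$. The contributions from earlier slots, and $\lambda$ itself, are multiples of $\varepsilon_{t(\nu+2)}$. All later contributions and all errors are $O(\varepsilon_{(t+1)(\nu+2)})$. Thus $\Delta$ lies within $O(\varepsilon_{(t+1)(\nu+2)})$ of a multiple of $\varepsilon_{t(\nu+2)}$. For large $b$, the second part of (14) shows that this multiple is zero, and the first part then gives $\Delta=0$. So the addresses agree, and $\|x-x'\|\lesssim\rho$. Consequently $|t_\alpha(x)-t_\alpha(x')|\lesssim V\rho+\varepsilon^*$, which is less than $\lambda$ for large $\Lambda$. This proves (16).

Put $\bar k=\sum_vk_v$. Let $\chi$ be a smooth function that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For open $x$, let $Q$ be the $\bar k$-fold primitive, with zero initial values at $t_\alpha(x)$, of
$$t\mapsto\kappa^{-\bar k}\,c_\xi\,\big(\Lambda(t-W_\alpha(\Gamma^+(\xi)))\big)^e.$$
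Define
$$g_\alpha(t)=\chi\big((t-t_\alpha(x))/\varepsilon^*\big)\,Q(t)\qquad(|t-t_\alpha(x)|\le\varepsilon^*/2).$$
Extend $g_\alpha$ with period $\lambda$, and set it to zero elsewhere. By (16) this is a well-defined smooth function. On the interval above, $\Lambda|t-W_\alpha(\Gamma^+(\xi))|\lesssim\Lambda(V\rho+\varepsilon^*)\lesssim1$. Since $\varepsilon^*\asymp\kappa$, it follows that $|g_\alpha^{(k)}|\lesssim\kappa^{-k}$ for $k\le r+1$.

For $k\le\bar r$, solve the Vandermonde system $\sum_{j=0}^{\bar r}c_{k,j}\,j^a=k!\,1_{\{a=k\}}$, $0\le a\le\bar r$, and put
$$\nabla_\delta^kg(t)=\sum_{j=0}^{\bar r}c_{k,j}\,g(t+j\delta).$$
For polynomials of degree at most $\bar r$ this equals $\delta^kg^{(k)}(t)$. For smooth $\lambda$-periodic $g$ it is $O(\operatorname{dist}(\delta,\lambda\mathbb Z)^k)$, with a constant depending on $g$. Now consider
$$\frac1{e!}\sum_{\alpha=0}^e(-1)^{e-\alpha}\binom e\alpha\Big[\prod_v\nabla_{v(U)}^{k_v}\,g_\alpha\Big]\big(W_\alpha(U)\big). \tag{17}$$
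Each of its terms is a multiple of a translate of some $g_\alpha$, evaluated at a linear form with bounded integer coefficients. So (17) is a ridge sum with the required bounds.

If $x$ is not open, then (17) is flat at $\Gamma^+(x)$ by (S2), because every $k_v\ge r+1$. If $x$ is open and $U$ is near $\Gamma^+(x)$, then (S1) and the choice of $b_0$ place all arguments of $g_\alpha$ within $\varepsilon^*/4$ of $t_\alpha(x)$ modulo $\lambda$. There $g_\alpha$ is the polynomial $Q$, so the bracket in (17) takes the value
$$c_\xi\,\big(\Lambda(z+\alpha y)(U-\Gamma^+(\xi))\big)^e\prod_v\bar v(U)^{k_v}.$$
The $e$-th difference in $\alpha$ removes $z$ and leaves (13). This proves the claim.

*Step 4: Summation over the types.* Choose smooth functions $\chi_1,\dots,\chi_J$ on $\mathbb R$ that sum to one near $I$, such that $\chi_i$ is supported within $\ell/10$ of the cells with label $i$ and $|\chi_i^{(k)}|\lesssim\ell^{-k}\lesssim\Lambda^k$. For a vector of labels $\mathbf i=(i_1,\dots,i_d)$ put
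$$H_{\mathbf i}(U)=H(U)\prod_{j=1}^d\chi_{i_j}(U_{j,0}),$$
where $U_{j,0}$ is coordinate $0$ of the $j$-th factor of $\mathcal U$. Then $\sum_{\mathbf i}H_{\mathbf i}=H$ near $\Gamma^+(I^d)$.

Let $\mathcal T_{\mathbf i,\xi}$ be the Taylor polynomial of degree $r$ of $H_{\mathbf i}$ at $\Gamma^+(\xi)$. As a polynomial in $\Lambda(U-\Gamma^+(\xi))$, it has coefficients $O(1)$. For each vector of types $(\mathbf i,\sigma)$, let $G_{\mathbf i,\sigma}$ be the ridge sum that the claim provides for these polynomials. Set $G=\sum_{\mathbf i,\sigma}G_{\mathbf i,\sigma}$. Then (5) follows from (7).

To prove (6), fix $x\in I^d$ and $\mathbf i$. Suppose first that some $x^{(j)}$ has distance more than $\rho$ from the support of $\chi_{i_j}$. Then $H_{\mathbf i}$ vanishes near $\Gamma^+(x)$, and $\mathcal T_{\mathbf i,\xi}=0$ for every address $\xi$ of $x$. So $H_{\mathbf i}$ and all $G_{\mathbf i,\sigma}$ are flat at $\Gamma^+(x)$.

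Otherwise, since $\rho\le\ell/10$, each $x^{(j)}$ lies within $\ell/5$ of a cell with label $i_j$. Then $\beta(x^{(j)})\in\lambda\mathbb Z^J+\mathbb R\mathbf e_{i_j}$, and $p_v(x^{(j)})=\kappa$ for all $v\in C_{i_j}$. The factors in (12) that come from move switches therefore equal one up to flat functions.

Let $\Psi_\sigma$ be the product of the factors that come from sign switches. It is now defined for every $\sigma$, and it is flat at $\Gamma^+(x)$ unless $x$ is open for $(\mathbf i,\sigma)$. For fixed $\mathbf i$, both values of a sign use the same switch, so $\psi(t)+\psi(1-t)=1$ gives $\sum_\sigma\Psi_\sigma=1$. Hence, up to a function that is flat at $\Gamma^+(x)$,
$$\sum_\sigma G_{\mathbf i,\sigma}-H_{\mathbf i}=\sum_{\sigma\text{ open}}\Psi_\sigma\cdot\big(\mathcal T_{\mathbf i,\xi(x,\sigma)}-H_{\mathbf i}\big).$$
At $\Gamma^+(x)$ we have $|D^k\Psi_\sigma|\lesssim\kappa^{-k}\lesssim\Lambda^{\vartheta k}$. The segment from $\Gamma^+(\xi)$ to $\Gamma^+(x)$ has length $O(\Lambda^{-1-\eta})$, so it lies in the region where the bounds on $H$ hold. Taylor's theorem gives
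$$|D^k(\mathcal T_{\mathbf i,\xi}-H_{\mathbf i})|\lesssim\Lambda^{r+1}\Lambda^{-(1+\eta)(r+1-k)}\le\Lambda^{\vartheta k-\eta(r+1)}.$$
The product rule and summation over $\mathbf i$ yield (6). □

### B. Proof of Theorem 1

After an affine change of variables and multiplication by a smooth cutoff, we may assume that $I=[0,1/4]$ and that $f$ has compact support. We choose the parameters in this order:

- $\eta\in(0,1/2)$ with $\vartheta s<q':=q/(1+\eta)$, which is possible because $\vartheta\to d$ as $\eta\to0$;
- $R\in\mathbb N$ such that $A=(1+\eta)^R$ satisfies $A\eta\ge\vartheta+\eta$ and $A^\zeta\ge22$;
- an integer $r\ge Aq/\eta$;
- a sufficiently large $\Lambda_0$, independent of $f$.

Put $\Lambda_j=\Lambda_0^{(1+\eta)^j}$. Take a Schwartz kernel whose Fourier transform equals one near the origin and is supported in $[-1,1]^d$. Let $f_j$ be the convolution of $f$ with this kernel at bandwidth $1/\Lambda_j$. The kernel has vanishing moments, so $\|f-f_j\|_\infty=O(\Lambda_j^{-q})$.

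With $\varphi_0=f_0$ and $\varphi_j=f_j-f_{j-1}$ we have $f=\sum_j\varphi_j$. After multiplying $f$ by a small constant, Bernstein's inequality gives
$$|D^k\varphi_j|\le\Lambda_j^{k-q'}\qquad(j,k\ge0). \tag{18}$$
We regard $\varphi_j$ as a function on $\mathcal U$ that depends only on $U_{1,0},\dots,U_{d,0}$.

Each residue class of $j$ modulo $R$ will have its own curve. Fix one class and renumber its members by $t=0,1,\dots$, so that $\Lambda_{t+1}=\Lambda_t^A$. Start with the curve $\gamma^{(-1)}(x)=(x,0,\dots,0)$. Obtain $\gamma^{(t)}$ from $\gamma^{(t-1)}$ by Lemma 1, with $\Lambda=\Lambda_t$ and $V=22^t\le\Lambda_t^\eta$. These curves do not depend on $f$. They converge uniformly to a curve $\gamma$, and
$$\|\Gamma-\Gamma^{(t)}\|\le\delta_t:=2c\Lambda_{t+1}^{-\eta}. \tag{19}$$

Given $x\ne x'$ in $I$, let $t\ge-1$ be minimal with $\Lambda_{t+1}^{-\eta}\le|x-x'|$. By (19), $\|\gamma(x)-\gamma(x')\|\lesssim22^t|x-x'|$. If $t\ge0$, minimality gives $A^t\lesssim\log(1/|x-x'|)$. Since $22\le A^\zeta$, the curve $\gamma$ satisfies (2).

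We now construct ridge sums $G_t$ such that $E_t=\sum_{t'=0}^t(\varphi_{t'}-G_{t'})$ satisfies
$$|D^kE_t|\le\Lambda_{t+1}^{k-q'}\quad(0\le k\le r+1)\quad\text{within distance }\delta_t\text{ of }\Gamma^{(t)}(I^d). \tag{20}$$
This is trivial for $E_{-1}=0$. Assume it for $t-1$. By (18), Lemma 1 applies to $H=\Lambda_t^{q'}(E_{t-1}+\varphi_t)/2$. Scaling back, we get a ridge sum $G_t$ whose outer functions satisfy
$$|g_{a,t}^{(k)}|\lesssim\Lambda_t^{\vartheta k-q'}\qquad(0\le k\le r+1), \tag{21}$$
and $|D^kE_t|\lesssim\Lambda_t^{\vartheta k-\eta(r+1)}$ on $\Gamma^{(t)}(I^d)$ for $k\le r$. Summing (18) and (21) over $t'\le t$ also gives $|D^{r+1}E_t|\lesssim\Lambda_t^{\vartheta(r+1)}$ on all of $\mathcal U$.

The choice of $A$ implies $\Lambda_t^\vartheta\delta_t\lesssim\Lambda_t^{-\eta}$. Taylor expansion at a nearest point of $\Gamma^{(t)}(I^d)$ therefore yields, within distance $\delta_t$ and for $k\le r+1$,
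$$\delta_t^k|D^kE_t|\lesssim\Lambda_t^{-\eta(r+1)}\sum_{k'=k}^r(\Lambda_t^\vartheta\delta_t)^{k'}+(\Lambda_t^\vartheta\delta_t)^{r+1}\lesssim\Lambda_t^{-\eta(r+1)}\le\Lambda_t^{-\eta}\Lambda_{t+1}^{-q}.$$
The constants depend on neither $t$ nor $\Lambda_0$, and $\delta_t^{-1}\le\Lambda_{t+1}$. For large $\Lambda_0$ this proves (20).

Interpolation in (21) bounds the Hölder norm of order $s$ of $g_{a,t}$ by $O(\Lambda_t^{\vartheta s-q'})$, which is summable. So $g_a=\sum_tg_{a,t}$ converges in this norm, and by (18) so does $\sum_t\varphi_t$. Hence $E_t$ converges in this norm to
$$E(U)=\sum_t\varphi_t(U)-\sum_{a\in\mathcal A}g_a(a^TU).$$
By (19), (20) and $s<q'$, all derivatives of $E$ of order less than $s$ vanish on $\Gamma(I^d)$. Taylor's theorem gives
$$|E(U)|\lesssim\|U-\Gamma(x)\|^s\qquad(x\in I^d,\ U\in\mathcal U).$$
Let $u$ consist of the coordinates $1,\dots,J$ of the curves of all $R$ classes. Adding the last inequality over the classes proves (3). □

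### C. Proof of Theorem 2

We use the following bound for least squares estimates.

*Lemma 2* ([8, Lemma 1]): Assume $\mathbf E\exp(c_1Y^2)<\infty$. Assume that the members of $\mathcal H_n$ are bounded by a constant times $\log n$, and that $\mathcal H_n$ has a supremum norm $1/n$-cover of size $\mathcal N_n\ge3$. Then the estimate (4) satisfies
$$\mathbf E\int|m_n-m|^2d\mathbf P_X\le c_5\frac{(\log n)^2\log\mathcal N_n}{n}+2\inf_{F\in\mathcal H_n}\int|F-m|^2d\mathbf P_X.$$

*Proof of Theorem 2:* Suppose that corresponding splines of $F,\bar F\in\mathcal H_n$ differ by at most $\delta$. Induction over the layers gives
$$\|F-\bar F\|_\infty\lesssim(\log n)^{L-1}\delta. \tag{22}$$
Each spline has $O(K)$ coefficients in $[-\log n,\log n]$, and the B-splines form a partition of unity. Discretizing the coefficients shows that $\log\mathcal N_n\lesssim K\log n$.

For the approximation error we use a quasi-interpolant
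$$\mathcal Q\phi=\sum_k\Big(\sum_{i=0}^Mc_i\,\phi((k+t_i)h)\Big)B_k$$
that reproduces polynomials of degree $M$, where $c_i$ and $t_i$ depend only on $M$ (cf. [2] and [6, Ch. 14]). If $\phi$ has modulus of continuity $\omega$, then $\|\mathcal Q\phi-\phi\|_\infty$ and the differences of consecutive coefficients are $O(\omega(h))$. If $\phi$ is $(s,C')$-smooth, the error is $O(h^s)$. In particular, for large $n$ we have $\mathcal Q\phi\in\mathcal S_n$ for every fixed compactly supported $\phi$ with $\omega(h)\lesssim h\sqrt{\log(1/h)}$.

Choose an interval $I$ whose interior contains all values that the arguments of the modules of $m$ take on the support of $X$. Apply Theorem 1 with dimension $d^*$, $q=p$ and $\zeta=1/2$ to a module $f$. Extend $u$ to a compactly supported function on $\mathbb R$ that satisfies (2), and cut off each $g_k$ smoothly outside a sufficiently large interval. Since $s\ge1$, the $g_k$ are then Lipschitz continuous. For $y\in I^{d^*}$ put
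$$\tilde f(y)=\sum_{k=1}^N(\mathcal Qg_k)\Big(a_k^T\big(y,\mathcal Qu(y^{(1)}),\dots,\mathcal Qu(y^{(d^*)})\big)\Big).$$
The error of $\mathcal Qu$ is $O(h\sqrt{\log n})$, and by (3) it enters with the power $s$. Thus
$$|f(y)-\tilde f(y)|\lesssim h^s+\big(h\sqrt{\log n}\big)^s\lesssim(\log n)^{3s/2}K^{-s}. \tag{23}$$

For large $n$, the identity on $I$ coincides with the quasi-interpolant of a fixed compactly supported Lipschitz function. So each argument of $\mathcal Qg_k$ is a sum of $d^*$ members of $\mathcal S_n$, and $\tilde f$ is computed on $I^{d^*}$ by two layers of width $N$.

For the same reason, one initial layer computes the linear forms of level $0$ exactly on the support of $X$. Each of the $l+1$ levels contains at most $(K_{\max}d^*)^l$ modules and takes two further layers, the sums in Definition 2 being absorbed in the second one. Replacing every module $f$ by $\tilde f$, and setting unused splines to zero, therefore gives an $F\in\mathcal H_n$ as soon as
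$$w\ge w_0:=(K_{\max}d^*)^l\max\{N,d^*\}.$$

The true modules are Lipschitz continuous on $I^{d^*}$. By induction over the levels, for large $n$ all approximate arguments stay in $I$, and $|F-m|$ obeys the bound (23) on the support of $X$. Lemma 2 now gives
$$\mathbf E\int|m_n-m|^2d\mathbf P_X\lesssim(\log n)^3\frac Kn+(\log n)^{3s}K^{-2s},$$
and the choice of $K$ completes the proof. □

### D. Proof of Theorem 3

**a)** The members of $\mathcal S_n$ are $(\log n)$-Lipschitz and vanish outside a common interval of length $O(\log n)$. Whatever $K$ is, the logarithm of the supremum norm $\delta$-covering number of $\mathcal S_n$ is thus $O((\log n)^2/\delta)$ for $\delta\le1$ [11]. By (22), the corresponding quantity for $\mathcal H_n$ is $O((\log n)^{L+1}/\delta)$.

For small $\delta$, the standard construction with disjoint bumps gives at least $\exp(c_6\delta^{-d^*/p})$ functions in $\mathcal F$ whose pairwise $L_2$ distances exceed $4\delta$. If $\mathcal E_n(m)<\delta^2$ for all of them, they lie within $2\delta$ of distinct members of a $\delta$-cover of $\mathcal H_n$. Then
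$$\delta^{-d^*/p}\lesssim(\log n)^{L+1}/\delta.$$
This fails when $\delta$ is a sufficiently small multiple of $(\log n)^{-(L+1)p/(d^*-p)}$, which proves a).

**b)** Fix the last $d-d^*$ coordinates. Our bound will be uniform in them, so it can be integrated at the end. By the *jet* of a function at a point we mean the vector of its $\binom{k+d^*}{d^*}$ derivatives of order at most $k$ in the first $d^*$ variables.

Replace the $T$ splines by arbitrary polynomials. By the chain rule, each entry of the jet of the output is a fixed polynomial in $T(k+1)$ numbers, namely the derivatives of orders $0,\dots,k$ of the $T$ functions at their arguments. There are more entries than variables, so the entries are algebraically dependent. Hence there is a nonzero polynomial $P$ that vanishes on all such jets.

Choose a polynomial $m$ of degree at most $k$ whose jet at the center of $[0,1]^{d^*}$ is not a zero of $P$. On a small cube $Q_0$ around the center, the jets of $m$ have distance at least some $c_7>0$ from the zero set of $P$.

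Let $F\in\mathcal H_n$. The argument of each spline is a Lipschitz function of $x$ with constant $O((\log n)^{L-1})$. Divide $Q_0$ into cubes of side
$$\delta\asymp\frac1{K(\log n)^{L-1}},$$
so small that each argument varies by less than $h$ on each cube. On one such cube $Q$, every spline uses at most two polynomial pieces. Thus, on a subset of $Q$ of relative measure at least $2^{-T}$, the function $F$ coincides with a single composition $\tilde F$ of polynomials. The degree of $\tilde F$ is at most $M^L$.

The jet of $\tilde F$ at the center of $Q$ is a zero of $P$, so it differs from that of $m$ by at least $c_7$. Rescaling $Q$ to the unit cube and using the equivalence of norms on polynomials of bounded degree, we obtain $\sup_Q|\tilde F-m|\gtrsim\delta^k$. By the Remez inequality of Brudnyi and Ganzburg [3], the supremum of a polynomial over a cube is at most a constant times its supremum over any subset of relative measure $2^{-T-1}$, where the constant depends only on $T$, the degree and the dimension. So $|\tilde F-m|\gtrsim\delta^k$ outside a subset of $Q$ of relative measure at most $2^{-T-1}$. Therefore
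$$\int_Q|F-m|^2\gtrsim\delta^{2k}\operatorname{vol}(Q).$$
Summation over the cubes proves b). □

## V. Conclusion

For $p>d^*$, the tensor products in the spline estimate of Kohler and Krzyżak can be replaced by a fixed number of univariate splines with equidistant knots and the same Lipschitz bound, at the price of an arbitrarily small loss in the exponent. For $p<d^*$, this replacement rules out every polynomial worst-case rate. The positive result comes from a Kolmogorov representation with smooth outer functions that is insensitive to errors in the nonlinear parts of its almost Lipschitz inner functions. The boundary case $p=d^*$, the smallest possible number of splines, and the necessity of the logarithm in (2) are left open.
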